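# Semi-Supervised Two-Sample Testing Without a Learnable Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing semi-supervised tests profit from unlabeled covariates by learning to predict the response. We show that high-dimensional testing does not need this step. Unlabeled data can shrink the detection boundary by a polynomial factor while every regression method explains a vanishing fraction of the variance. What matters is how closely the Gram matrix of the covariates matches that of the responses. For Gaussian mean testing with whitened covariates, we determine the detection boundary at every well-conditioned covariance, up to constant factors in the signal and in the number of labels. A single test with finite-sample level attains it. When labels are scarce, we also find the exact power envelope and a test that attains it. Finally, we give a version for general kernels and non-Gaussian data, whose gain is an explicit function of the centered kernel alignment.

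## 1 INTRODUCTION

In many applications, responses are expensive to measure while related covariates are cheap. Lee, Shekhar and Kim (2026) formulated two-sample testing for this situation. One observes labeled pairs $(X,V)$ and $(Y,W)$ together with further copies of $V$ and $W$, and tests $P_X=P_Y$ without assuming $P_V=P_W$. Their xssMMD test regresses a witness function on the covariates and uses the fit to reduce variance.

Their power guarantee requires this regression to be consistent. That includes their explicit Gaussian power formula (Theorem D.6), in which the dimension is proportional to the number of labels. The requirement is hardest to meet exactly where unlabeled data are most needed: if responses and covariates are embeddings whose dimension far exceeds the number of labels, an unstructured map between them cannot be learned. It is then natural to suspect that unlabeled data are worthless.

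They are not. Two-sample statistics depend on inner products between observations, and these can be predictable when the observations are not. Suppose that $X=\mu_X+OV$ and $Y=\mu_Y+OW$, where $V,W\sim N(0,I_d)$ and $O$ is an unknown orthogonal matrix. Take $n$ labeled and $n^3$ unlabeled observations per group, with $d=n^2$. No predictor explains more than a fraction $2/n$ of the variance, and supervised tests need $\|\mu_X-\mu_Y\|^2\gtrsim1$. Yet the semi-supervised detection boundary is $\|\mu_X-\mu_Y\|^2\asymp n^{-3/2}$. This paper characterizes the phenomenon.

### 1.1 Contributions

**Detection boundary for every covariance.** Theorem 2.2 expresses the boundary through the spectral tail of the difference between the response and covariate kernels. One test attains it without knowing the covariance. The lower bound holds even for tests that know the covariance up to rotations.

**Separation of testing from prediction.** Corollary 2.3 and Proposition 2.4 establish polynomial gains in a regime where regression adjustment gains nothing.

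**Exact power.** Theorem 3.1 gives the optimal power, including the constant, when labels are scarce.

**General kernels.** Theorem 4.2 gives a test that fits a single scalar and multiplies the variance of the MMD statistic by $1-r^2A^2$. Here $A$ is the centered kernel alignment and $r$ is the unlabeled fraction. This factor cannot be improved in general.

### 1.2 Related Work

**Semi-Supervised Inference.** Regression adjustment underlies semi-supervised mean estimation (Zhang et al., 2019), prediction-powered inference (Angelopoulos et al., 2023) and the test of Lee et al. (2026), which is the closest work to ours. Tenzer et al. (2026) and Kania et al. (2026) also build tests from predictions. Control variates that are U-statistics of the covariates are due to Cannings and Fan (2022), whose theory concerns the non-degenerate scale. Our statistic in Section 4 is a degenerate member of this family. Kim et al. (2025) treat degenerate kernels through estimated conditional expectations. None of these works determines what a test can gain when the regression cannot be learned.

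**High-Dimensional Mean Tests.** Our supervised benchmark is the test of Bai and Saranadasa (1996) and Chen and Qin (2010). Comparing the mean difference with residual contrasts goes back to Dempster (1958), and we average power over directions as in Lopes et al. (2011). In fixed dimension, mean testing with covariates is classical; see Tsai (2017).

**Alignment and Matrix Methods.** Centered kernel alignment is used for kernel learning (Cortes et al., 2012) and for comparing learned representations (Kornblith et al., 2019). Our upper bound borrows the randomized range finder of Halko et al. (2011). Our lower bound uses a compression in the spirit of Fan and Pall (1957).

## 2 DETECTION BOUNDARY

**Problem Setting.** Each group has $n$ labeled observations and $m\ge n$ unlabeled covariates, all independent. Responses lie in $\mathbb R^d$, covariates lie in $\mathbb R^p$, and
$$
(X,V)\sim N((\mu_X,\mu_V),\Sigma),\qquad (Y,W)\sim N((\mu_Y,\mu_W),\Sigma),\qquad 
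\Sigma=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix},
$$
with $\Sigma_{11}\succ0$. We test $H_0:\mu_X=\mu_Y$, leaving $\mu_V$ and $\mu_W$ unrestricted. Put $\varepsilon=n/m$ and $r=m/(n+m)$.

Our Gaussian power statements take $\Sigma_{22}=I_p$, which is a normalization when $\Sigma_{22}$ is known. The level guarantees do not need it.

Let $[\Sigma]$ be the set of covariances obtained from $\Sigma$ by applying one orthogonal matrix to the responses and another to the covariates. For a test $\Psi$, define
$$
\mathrm{Pow}(\Psi;\Sigma,\Delta)=\inf_{\Sigma'\in[\Sigma]}\ \inf_{\mu_Y,\mu_V,\mu_W}\mathbb E[\Psi],\qquad \mu_X=\mu_Y+\Delta\omega .
$$
The expectation includes the direction $\omega$, which is uniform on the unit sphere. The infimum over $[\Sigma]$ expresses that no correspondence between coordinates is known in advance.

### 2.1 Testing Procedure

Write $\theta=\sqrt{n/2}\,(\mu_X-\mu_Y)$. With subscripts $L$ and $U$ for labeled and unlabeled averages, set
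$$
z_0=(x_0,v_0)=\sqrt{n/2}\,\bigl(\bar X-\bar Y,\ (\bar V_L-\bar V_U)-(\bar W_L-\bar W_U)\bigr).
$$
Then
$$
z_0\sim N((\theta,0),\widetilde\Sigma),\qquad \widetilde\Sigma=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}/r\end{pmatrix}.
$$
Orthonormal within-group contrasts of the labeled data give $\nu=2n-2$ independent vectors $(x_i,v_i^\circ)\sim N(0,\Sigma)$. Those of the unlabeled data give at least $\nu$ independent vectors $e_i\sim N(0,\Sigma_{22})$. Put $v_i=v_i^\circ+\sqrt\varepsilon\,e_i$ and $z_i=(x_i,v_i)$. Under either hypothesis, $z_1,\dots,z_\nu$ are i.i.d. $N(0,\widetilde\Sigma)$ and independent of $z_0$.

**Key idea.** Suppose that the residual kernel $\langle x,x'\rangle-\beta\langle v,v'\rangle$ is small on pure noise for some scalar $\beta$. Its value at $(z_0,z_0)$ then exposes $\|\theta\|^2$, and its values at $(z_i,z_0)$ expose $\langle x_i,\theta\rangle$. Neither step requires predicting $x$ from $v$.

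**Test Construction.** Let $k=\lfloor\min(n/16,d/64,p/64)\rfloor$ and $s=16k$. We use three quadratic forms in $z=(x,v)$.

1. $T_1(z)=\|x\|^2-\hat\beta_1\|v\|^2$. Here $\hat\beta_1$ is the least-squares slope of $\langle x_{2i-1},x_{2i}\rangle$ on $\langle v_{2i-1},v_{2i}\rangle$, for $i\le n/2$. All regressions in this paper are through the origin.

2. $T_2(z)=\|P(\mathbb Xx-\hat\beta_2\mathbb Vv)\|^2$. The matrices $\mathbb X$ and $\mathbb V$ have rows $x_i$ and $v_i$, for $1\le i\le s$. The matrix $P$ projects onto the orthogonal complement of $\{\mathbb Xx_j,\mathbb Vv_j:s<j\le20k\}$. The slope $\hat\beta_2$ minimizes the value of this form at $z_{20k+1}$.

3. $T_3(z)$ is the squared norm of the first $d$ coordinates of $\widehat\Sigma^{-1}z$, where $\widehat\Sigma=n^{-1}\sum_{i=1}^nz_iz_i^\top$.

An undefined statistic is set to zero. Let $n_\alpha=\lceil3/\alpha\rceil$ and $n\ge3n_\alpha$, so that the last $n_\alpha$ vectors $z_j$ have not been used. We call them the *references*. The adaptive test $\Psi_{\rm ad}$ rejects if at least one of the three statistics is strictly larger at $z_0$ than at every reference.

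### 2.2 Theoretical Analysis

**Assumption 2.1.** The eigenvalues of $\Sigma_{11}$ and the ratio $p/d$ lie in $[1/\kappa,\kappa]$.

The nonzero eigenvalues of the residual kernel under $N(0,\widetilde\Sigma)$ are those of
$$
M_\beta=\widetilde\Sigma^{1/2}\,\mathrm{diag}(I_d,-\beta I_p)\,\widetilde\Sigma^{1/2}.
$$
Let $t_j(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $j$. Define the *misalignment beyond rank $j$* by $\tau_j=\min_\beta t_j(M_\beta)$, and let $\beta_j$ be a minimizer. In particular,
$$
\tau_0^2=\mathrm{tr}(\Sigma_{11}^2)(1-r^2A^2),\qquad A=\frac{\|\Sigma_{12}\|_F^2}{\|\Sigma_{11}\|_F\|\Sigma_{22}\|_F},
$$
where $A$ is the centered kernel alignment. With $\Gamma=\Sigma_{11}-r\Sigma_{12}\Sigma_{21}\succ0$, set
$$
\Lambda(j)=\begin{cases}\min\{\tau_j,\ \tau_j^2/\sqrt j\},&1\le j\le (d\wedge p)/64,\\[2pt] d/\|\Gamma^{-1}\|_F,& j>(d\wedge p)/64.\end{cases}
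$$

**Theorem 2.2.** *For all $\alpha,\gamma\in(0,1)$ and $\kappa\ge1$, there is an integer $C$ such that the following hold whenever $m\ge n\ge C^2$.*

**Level.** *The test $\Psi_{\rm ad}$ has size at most $\alpha$ for every $\Sigma$.*

**Power.** *Under Assumption 2.1, if $n\Delta^2\ge C\Lambda(\lfloor n/C\rfloor)$, then $\mathrm{Pow}(\Psi_{\rm ad};\Sigma,\Delta)\ge1-\gamma$.*

**Optimality.** *Under Assumption 2.1, if $n\Delta^2\le\Lambda(Cn)/C$, then every test $\Psi$ of size at most $\alpha$ on $[\Sigma]$ has $\mathrm{Pow}(\Psi;\Sigma,\Delta)\le\alpha+\gamma$.*

Thus roughly $n$ directions of disagreement between the two kernels can be learned and removed, and the remaining ones set the boundary. Once $n$ exceeds a large multiple of $d$, the boundary is the one for known $\Sigma$.

We show in (A.2) that $\tau_j^2\le\tau_0^2\le\tau_j^2+O(j)$. Hence, when $n=o(d)$, the boundary for $\Delta^2$ is of smaller order than the supervised boundary $\sqrt d/n$ **if and only if** $rA\to1$. Even a noiseless linear relation gives at most a constant gain if its alignment stays away from one.

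The *isotropic model* has $p=d$, $\Sigma_{11}=I_d$ and $\Sigma_{12}=\rho O$, where $O$ is orthogonal and $\rho\in[0,1]$.

**Corollary 2.3.** *In the isotropic model, put $\eta=1-r\rho^2$. Both thresholds for $\Delta^2$ in Theorem 2.2 are of order*
$$
\min\Bigl\{\frac{\sqrt{\eta d}}{n},\ \frac{\eta d}{n^{3/2}}\Bigr\}+\frac{\eta\sqrt d}{n}.
$$
*Moreover, $\Psi_{\rm ad}$ has the same power in every direction $\omega$.*

**Proposition 2.4.** *In the isotropic model with zero means, let $O$ be Haar distributed and let $(X_*,V_*)$ be a fresh observation. For every fixed unit vector $w$ and every predictor $\hat f$ computed from the labeled and unlabeled data,*
$$
\mathbb E\bigl[\{\langle w,X_*\rangle-\hat f(V_*)\}^2\bigr]\ge1-2n/d .
$$

The zero predictor has error one. Regression adjustment of a given linear witness function, as in Lee et al. (2026), therefore removes at most a fraction $2n/d$ of its variance, however large $m$ and $\rho$ are. The example in the introduction is the case $\rho=1$, $d=n^2$, $m=n^3$.

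## 3 EXACT POWER ENVELOPE

Put $\sigma^2=\mathrm{tr}(\Sigma_{11})/d$ and $\tau_\circ^2=\mathrm{tr}(\Sigma_{11}^2)(1-rA^2)$.

**Test Construction.** Let $\ell=\lfloor\sqrt n\rfloor$. Regress $\langle x_{2i-1},x_{2i}\rangle$ on $\langle v_{2i-1},v_{2i}\rangle$, for $i\le\ell$, to obtain a slope $\hat\beta$ and a mean squared residual $\hat\tau^2$. Regress it on $\langle v^\circ_{2i-1},v_{2i}\rangle$ to obtain $\hat\beta_\circ$ and $\hat\tau_\circ^2$. Let $\hat\sigma^2$ be the average of $\|x_i\|^2/d$ over $1\le i\le2\ell$. Define
$$
T(z)=\frac{\|x\|^2-\hat\beta\|v\|^2}{\hat\tau^2}+\frac{\hat\sigma^2}{\hat\tau_\circ^4}\sum_{i=2\ell+1}^{\nu-\ell}\bigl(\langle x_i,x\rangle-\hat\beta_\circ\langle v_i^\circ,v\rangle\bigr)^2 .
$$
The test $\Psi_{\rm opt}$ rejects if $1+\#\{j>\nu-\ell:T(z_j)\ge T(z_0)\}\le\alpha(\ell+1)$. By exchangeability, its size is at most $\alpha$ for every $\Sigma$.

**Theorem 3.1.** *Suppose that $m\ge n\to\infty$, $p/n\to\infty$ and $n\|M_{\beta_0}\|_{\rm op}^2/\tau_0^2\to0$. Suppose also that*
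$$
u=n\Delta^2\sqrt{\frac1{8\tau_0^2}+\frac{n\sigma^4}{4\tau_\circ^4}}
$$
*is bounded. Then*
$$
\mathrm{Pow}(\Psi_{\rm opt};\Sigma,\Delta)=\Phi\bigl(\Phi^{-1}(\alpha)+u\bigr)+o(1).
$$
*No sequence of tests of size at most $\alpha+o(1)$ on $[\Sigma]$ has asymptotically larger power.*

Assumption 2.1 is not needed here. When it holds, the conditions on $p$ and $M_{\beta_0}$ follow from $\tau_0^2/n\to\infty$. In the isotropic model they follow from $d/n\to\infty$, for any $\rho$. The two terms in $u$ correspond to the first two rates in Corollary 2.3.

## 4 ALIGNED KERNEL TEST

We now allow arbitrary laws $P_{XV}$ and $P_{YW}$, and arbitrary kernels with feature maps $\varphi$ for responses and $\psi$ for covariates. All of these may depend on $n$.

**Test Construction.** Suppose that $m/n$ is an integer, and divide the unlabeled indices into $n$ equal blocks $\mathcal B_i$. Set
$$
D_i=\varphi(X_i)-\varphi(Y_i),\qquad 
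Z_i=\psi(V_i)-\psi(W_i)-\frac nm\sum_{j\in\mathcal B_i}\{\psi(V_j)-\psi(W_j)\}.
$$
The pairs $(D_i,Z_i)$ are i.i.d. We have $\mathbb EZ_i=0$ under any covariate shift, and $\delta=\mathbb ED_i$ has norm $\mathrm{MMD}(P_X,P_Y)$.

Regress $K_{ij}=\langle D_i,D_j\rangle$ on $L_{ij}=\langle Z_i,Z_j\rangle$ over the pairs $i<j$, and call the residuals $\hat h_{ij}$. The test $\Psi_{\rm ker}$ rejects if
$$
\sum_{i<j}\hat h_{ij}>\Phi^{-1}(1-\alpha)\Bigl(\sum_{i<j}\hat h_{ij}^2\Bigr)^{1/2}.
$$

Let $\bar K_{ij}=\langle D_i-\delta,D_j-\delta\rangle$. Let $A$ be the correlation between $\bar K_{12}$ and the analogous centered inner product of $\psi(V_1)-\psi(W_1)$ and $\psi(V_2)-\psi(W_2)$. This agrees with the earlier definition in the Gaussian model. Let $h=\bar K-\beta L$ be the population least-squares residual. We assume finite fourth moments of the features, $s_h^2=\mathbb Eh_{12}^2>0$ and $s_L^2=\mathbb EL_{12}^2>0$.

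**Assumption 4.1.**

(a) For $f\in\{h,L\}$, $\ \mathbb Ef_{12}^4+n\,\mathbb E[f_{12}^2f_{13}^2]=o(n^2s_f^4)$.

(b) $\mathbb E[h_{12}h_{23}h_{34}h_{41}]=o(s_h^4)$.

(c) $n\|\delta\|^2=O(s_h)$ and $n\,\mathrm{Var}\langle D_1,\delta\rangle=o(s_h^2)$.

Part (a) has the form of Assumption 3.1 of Lee et al. (2026). Part (b) says that no eigenvalue of $h$ dominates. Part (c) describes local alternatives and is automatic under the null.

**Theorem 4.2.** *Under Assumption 4.1, as $n\to\infty$,*
$$
\mathbb E[\Psi_{\rm ker}]=\Phi\Biggl(\Phi^{-1}(\alpha)+\frac{n\,\mathrm{MMD}^2(P_X,P_Y)}{\sqrt{2(1-r^2A^2)\,\mathbb E\bar K_{12}^2}}\Biggr)+o(1).
$$
*In the Gaussian model with linear kernels, suppose that Assumption 2.1 holds, $\tau_0^2/n\to\infty$ and $n\Delta^2=O(\tau_0)$. Then Assumption 4.1 holds, and $\Psi_{\rm ker}$ attains the envelope of Theorem 3.1 in every direction.*

## 5 DISCUSSION

When labels are too few to learn a regression, the value of unlabeled data for mean testing is set by the alignment of two Gram matrices. It can be large even though prediction is impossible.

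Several questions remain. Our optimality results concern Gaussian data with whitened covariates, and in general they average over the direction of the shift. When $n\asymp d$, Theorem 2.2 locates the boundary only up to a constant factor in $n$, and the exact envelope is open. It would also be useful to extend the second statistic, which produces the $n^{-3/2}$ rate, to general kernels.

# Supplementary Materials

## A Notation and Preliminary Facts

We write $\|\cdot\|$ for the Euclidean or operator norm and $P_S$ for the orthogonal projection onto $S$. Orthogonality between matrices refers to the Frobenius inner product. We use the inequalities
$$
t_j(M+E)\le t_j(M)+\|E\|_F,\qquad t_j(P_SMP_S)\le t_j(M),\qquad t_{2\,\mathrm{codim}\,S}(M)\le\|P_SMP_S\|_F .
$$

**Latent representation.** Let $q=d+p$ and factor $\Sigma=\binom{F_0}{H_0}\binom{F_0}{H_0}^{\!\top}$, where both blocks have $q$ columns. Put $F=[F_0,0]$, $H=[H_0,\sqrt\varepsilon I_p]$ and $\Pi=H^\top H$. Let $P_\circ$ project $\mathbb R^q\times\mathbb R^p$ onto its first factor. With independent standard Gaussian vectors $g_i$, we may write
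$$
z_0=(Fg_0+\theta,Hg_0),\qquad z_i=(Fg_i,Hg_i),\qquad v_i^\circ=HP_\circ g_i\qquad(i\ge1).
$$
From now on $M_\beta$ denotes $F^\top F-\beta\Pi$, which has the same nonzero eigenvalues as before. The matrix $\Pi$ has $p$ nonzero eigenvalues, all equal to $1/r\in[1,2]$. Direct calculation gives
$$
\begin{aligned}
\|M_\beta\|_F^2&=\|\Sigma_{11}\|_F^2-2\beta\|\Sigma_{12}\|_F^2+\beta^2p/r^2,\\
\|P_\circ M_\beta\|_F^2&=\|\Sigma_{11}\|_F^2-2\beta\|\Sigma_{12}\|_F^2+\beta^2p/r .
\end{aligned}\tag{A.1}
$$
The minima over $\beta$ are $\tau_0^2$ and $\tau_\circ^2$, respectively.

Suppose that Assumption 2.1 holds and $0\le j\le(d\wedge p)/64$. Then $\tau_j>0$, because every $M_\beta$ has rank at least $d$. Also,
$$
\|\Sigma_{11}\|_F\ge\tau_j\ge|\beta_j|\sqrt{p-j}-\|\Sigma_{11}\|_F .
$$
Hence $\beta_j=O(1)$, and
$$
\|M_{\beta_j}\|=O(1),\qquad \tau_j^2\le\tau_0^2\le\|M_{\beta_j}\|_F^2\le\tau_j^2+O(j).\tag{A.2}
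$$

**Gaussian facts.** Below, $G$ is a standard Gaussian matrix with $j$ rows and $g$ is a standard Gaussian vector. The bounds are uniform in the deterministic matrix $E$.

**(G1)** We have $\|GEG^\top-\mathrm{tr}(E)I_j\|=O_P(\sqrt j\|E\|_F+j\|E\|)$. Consequently, $\|GE\|=O_P(\|E\|_F+\sqrt j\|E\|)$.

Indeed, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$
\mathbb P(|g^\top Eg-\mathrm{tr}E|>t)\le2\exp\{-c\min(t^2/\|E\|_F^2,\ t/\|E\|)\}.
$$
Apply it to $a^\top GEG^\top b$, whose matrix is $ab^\top\otimes E$. Then take a union bound over $a,b$ in a $1/4$-net of the unit sphere with at most $9^j$ points.

**(G2)** If $G$ has $j'\ge2j$ columns and $j'\to\infty$, its smallest singular value exceeds $\sqrt{j'}/4$ with probability tending to one. Indeed, it is below $\sqrt{j'}-\sqrt j-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(G3)** We have $\|E\|_F=O_P(\|Eg\|)$ and $\|E\|_F=O_P(\sqrt d\,\|E\omega\|)$.

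Indeed, if $\|E\|_F=1$, then
$$
\mathbb P(\|Eg\|^2\le t)\le e\,\mathbb Ee^{-\|Eg\|^2/t}\le e(1+2/t)^{-1/2}.
$$
For the second claim, write $\omega=g/\|g\|$.

**(G4)** A bilinear form in two independent centered Gaussian vectors has fourth moment at most nine times its squared variance. Consider regressing one such form on another, $L$, using a growing number of independent copies. Let $\beta$ be the population slope and $\tau^2$ the residual variance. By Chebyshev's inequality, $(\hat\beta-\beta)^2\,\mathbb EL^2=o_P(\tau^2)$, and the mean squared residual is $(1+o_P(1))\tau^2$.

## B A General Lower Bound

We first reduce the data to two Gram matrices. We then find a subspace on which the residual kernel has no dominant eigenvalues, and identify the limit experiment on that subspace.

**Lemma B.1.** *Let $\Psi$ have size at most $\alpha$ on $[\Sigma]$, and let $\epsilon>0$. There is a randomized test based only on the Gram matrices of $(x_0,\dots,x_\nu)$ and $(v_0,v_1^\circ,\dots,v_\nu^\circ)$ that, under $\Sigma$, has size at most $\alpha+\epsilon$ and average power at least $\mathrm{Pow}(\Psi;\Sigma,\Delta)-\epsilon$.*

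*Proof.* The data are an invertible linear function of $z_0$, the labeled and unlabeled contrasts, and
$$
\xi=(\bar Y,\bar V_U,\bar W_U),\qquad \xi'=(\bar V_L-\bar V_U)+(\bar W_L-\bar W_U).
$$
Give $\mu=(\mu_Y,\mu_V,\mu_W)$ the prior $N(0,a^2I)$, and give the two orthogonal matrices independent Haar priors. The vector $\mu$ is jointly independent of $\xi-\mu$ and the other listed statistics. Replacing $\xi$ by $\mu$ therefore changes the joint law by at most $\mathbb E\|\xi-\mu\|/a$ in total variation. This is below $\epsilon$ for large $a$.

After the replacement, $\xi$, $\xi'$ and the unlabeled contrasts are independent of the remaining statistics and have a fixed law. They serve only as randomization.

Under both hypotheses, the mixture law of $z_0$ and the labeled contrasts is invariant under the two orthogonal groups. Given the Gram matrices, it is therefore uniform on an orbit, so the Gram matrices are sufficient. Their law, averaged over $\omega$, is the same for all members of $[\Sigma]$. ∎

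Call a matrix $E$ *$R$-flat* if $R\|E\|^2\le\|E\|_F^2$. Suppose that two mutually orthogonal matrices are $R$-flat and $R'$-flat. By Cauchy–Schwarz, all their linear combinations are $(1/R+1/R')^{-1}$-flat.

Call a subspace $S=S_0\times\mathbb R^p$ *$R$-flat* if it has codimension at most $p/2$ and all the matrices $P_S(aF^\top F+b\Pi)P_S$, for $a,b\in\mathbb R$, are $R$-flat.

**Lemma B.2.** *For every $\Sigma$ and every integer $1\le j\le p/12$, there is a $(j/17)$-flat subspace of codimension $2j$.*

*Proof.* The matrix $\Pi_0=H_0^\top H_0$ is a projection of rank $p$. Choose $\beta$ to minimize $t_{4j}(F_0^\top F_0-\beta\Pi_0)$. Call the resulting matrix $M$, and let $\lambda_1\ge\dots\ge\lambda_q$ be its eigenvalues.

For each $i\le j$, we have $\lambda_i\ge\lambda_j\ge\lambda_{j+i}$. The span of the $i$th and $(j+i)$th eigenvectors therefore contains a unit vector $w$ with $w^\top Mw=\lambda_j$. Make the symmetric construction at the bottom of the spectrum. Let $S_0$ be spanned by these $2j$ vectors and the middle $q-4j$ eigenvectors.

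Write $\bar M$ and $\bar\Pi$ for the compressions of $M$ and $\Pi_0$ to $S_0$. The matrix $\bar M$ is diagonal in the chosen basis. Its largest and smallest eigenvalues each have multiplicity at least $j$, so it is $j$-flat. The matrix $\bar\Pi$ has rank at most $p$, norm one, and at least $p-2j$ eigenvalues equal to one. It is therefore also $j$-flat.

Decompose $\bar M=c\bar\Pi+E$ with $E$ orthogonal to $\bar\Pi$. By the choice of $\beta$,
$$
|c|\sqrt{p-6j}-\|E\|_F\le t_{4j}(\bar M)\le t_{4j}(M)\le t_{4j}(M-c\Pi_0)\le\|E\|_F .
$$
Thus $c^2p\le8\|E\|_F^2$ and $\|\bar M\|_F\le3\|E\|_F$. It follows that
$$
\|E\|\le\|\bar M\|+|c|\le4\|E\|_F/\sqrt j .
$$
Every combination of $E$ and $\bar\Pi$ is therefore $(j/17)$-flat.

Finally, $P_S(aF^\top F+b\Pi)P_S$ has four blocks: one such combination, $b\sqrt\varepsilon H_0P_{S_0}$, its transpose, and $b\varepsilon I_p$. Each block is $(j/17)$-flat. The squared operator norm of a block matrix is at most the sum of those of its blocks, which completes the proof. ∎

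For an $R$-flat subspace we have $\|H_0P_{S_0}\|_F^2\ge p/2$. Since $\varepsilon\le1$, the same block decomposition gives
$$
\|P_\circ E\|_F\ge\|E\|_F/2\qquad\text{for every }E=P_S(aF^\top F+b\Pi)P_S.\tag{B.1}
$$
In particular, $P_\circ E$ is $(R/4)$-flat.

**Lemma B.3.** *Let $y$ be standard Gaussian, and let $E_1,E_2$ be symmetric and orthonormal with $\|E_a\|\le\epsilon$. Put $Q_a=(y^\top E_ay-\mathrm{tr}E_a)/\sqrt2$ and $Q=(Q_1,Q_2)$. Let $\mathcal L$ be a subspace of dimension at most $j$, where $j\ge1$. If $j\epsilon^2\to0$, then the law of $(P_{\mathcal L}y,Q)$ is within $o(1)$ in total variation of the product of the law of $P_{\mathcal L}y$ and $N(0,I_2)$.*

*Proof.* Let $E_a'$ be the compression of $E_a$ to $\mathcal L^\perp$, and define $Q'$ accordingly. Since $\|E_a-E_a'\|_F\le2\sqrt j\,\epsilon$, we have $Q-Q'\to0$ in $L^2$. The vector $Q'$ is independent of $P_{\mathcal L}y$. It converges to $N(0,I_2)$, by Lyapunov's theorem applied to each diagonalized linear combination. Hence the conditional characteristic function $\phi(t)$ of $Q$ given $P_{\mathcal L}y$ converges in mean to $e^{-\|t\|^2/2}$, for each $t$.

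Let $\lambda_i$ be the eigenvalues of $t_1E_1'+t_2E_2'$. Eventually, for all $t$, we have $\sum_i\lambda_i^2\ge\|t\|^2/2$ and $\max_i\lambda_i^2\le\|t\|^2/16$. Adding a linear term to a Gaussian quadratic form cannot increase the modulus of its characteristic function. By concavity of the logarithm,
$$
|\phi(t)|\le\prod_i(1+2\lambda_i^2)^{-1/4}\le(1+\|t\|^2/8)^{-2}.
$$
This bound is integrable on $\mathbb R^2$. By Fourier inversion and dominated convergence, the conditional density of $Q$ converges uniformly, in mean, to the standard normal density. Scheffé's argument gives convergence in total variation. ∎

**Proposition B.4.** *Let $S$ be $R$-flat, and put*
$$
\tau=\min_\beta\|P_SM_\beta P_S\|_F,\qquad \tau'=\min_\beta\|P_\circ P_SM_\beta P_S\|_F,\qquad 
u^2=\|\theta\|^4\Bigl(\frac1{2\tau^2}+\frac{n\sigma^4}{\tau'^4}\Bigr).
$$
*Suppose that $\tau>0$, $n\to\infty$, $R/n\to\infty$, $n\|\Sigma_{11}\|/\mathrm{tr}\Sigma_{11}\to0$ and $u=O(1)$. Then every test of size at most $\alpha+o(1)$ on $[\Sigma]$ satisfies*
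$$
\mathrm{Pow}(\Psi;\Sigma,\Delta)\le\Phi(\Phi^{-1}(\alpha)+u)+o(1).
$$

*Proof.* By (B.1), $\tau/2\le\tau'\le\tau$. The hypotheses also give $d/n\to\infty$ and
$$
\lambda:=\sigma^2\|\theta\|^2/\tau'^2\le u/\sqrt n\to0.\tag{B.2}
$$
Let $E_1$ and $B_1$ be the matrices attaining $\tau$ and $\tau'$. Let $E_2=P_S\Pi P_S$ and $B_2=P_\circ E_2$. Rescale all four to have unit Frobenius norm. By the normal equations, $(E_1,E_2)$ and $(B_1,B_2)$ are orthonormal pairs. All four operator norms are at most $2/\sqrt R$.

**Step 1: A more informative experiment.** Put $y=P_Sg_0$ and $w_i=(I-P_S)g_i$ for $0\le i\le\nu$. Reveal
$$
\mathcal G=(w_0,P_\circ g_1,\dots,P_\circ g_\nu).
$$
This determines every $w_i$ and is independent of $(y,\theta)$. Let $\mathcal W$ be the span of the $2\nu+2$ vectors $P_SF^\top Fw_i$ and $P_S\Pi w_i$. Reveal $P_{\mathcal W}y$ as well, and put $P'=P_S-P_{\mathcal W}$.

Let $G$ and $\mathbb X$ have rows $g_i$ and $x_i$, for $1\le i\le\nu$. With $Q_1,Q_2$ as in Lemma B.3, define
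$$
\begin{aligned}
U_1&=GB_1P'y+\mathbb X\theta/\tau', &\qquad U_2&=GB_2P'y,\\
\widetilde Q_1&=Q_1+\frac{\|\theta\|^2+2\theta^\top Fg_0}{\sqrt2\,\tau}, & \widetilde Q_2&=Q_2 .
\end{aligned}
$$
For any linear combination $M$ of $F^\top F$ and $\Pi$,
$$
\begin{aligned}
g_0^\top Mg_0&=w_0^\top Mw_0+2w_0^\top My+y^\top My,\\
(P_\circ g_i)^\top Mg_0&=(P_\circ g_i)^\top Mw_0+w_i^\top My+g_i^\top P_\circ P_SMP_{\mathcal W}y+g_i^\top P_\circ P_SMP'y .
\end{aligned}
$$
In each line, all terms except the last have been revealed. Both Gram matrices are therefore functions of $(\mathcal G,P_{\mathcal W}y,U,\widetilde Q)$, and these functions do not depend on $\theta$. By Lemma B.1, it suffices to bound the power in this experiment.

**Step 2: The quadratic part.** Condition on $(\mathcal G,\theta)$. The variables $P_{\mathcal W}y$, $U$ and $\theta^\top Fg_0$ depend on $y$ through at most $4\nu+3$ linear functionals. By Lemma B.3, we may replace $Q$ by an independent $N(0,I_2)$ vector at a cost of $o(1)$ in total variation.

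We may then delete the term $2\theta^\top Fg_0$. The cost is at most $\mathbb E|\theta^\top Fg_0|/\tau\le\sigma\|\theta\|/\tau$, which tends to zero by (B.2). Thus $\widetilde Q$ becomes an independent Gaussian shift experiment with shift $\|\theta\|^2/(\sqrt2\tau)$.

**Step 3: The linear part.** Given $\mathcal G$, the vector $P_{\mathcal W}y$ is ancillary and independent of $U$. Under the null, $U\sim N(0,\Omega)$, where $\Omega$ has blocks $GB_aP'B_b^\top G^\top$. The projection $P'$ depends only on the $w_i$, so it is independent of $(GB_1,GB_2)$. Moreover,
$$
\mathrm{tr}(B_aP'B_b^\top)=\mathbf 1\{a=b\}+O(n/R),\qquad \|B_aP'B_b^\top\|_F\le\frac2{\sqrt R},\qquad \|B_aP'B_b^\top\|\le\frac4R .
$$
Hence (G1) gives $\|\Omega-I\|=o_P(1)$. It also gives $\|\mathbb X\mathbb X^\top/(d\sigma^2)-I\|=o_P(1)$.

For $\nu\le d-4$, any $\nu$ orthonormal coordinates of $\sqrt d\,\omega$ are within $2(\nu+3)/(d-\nu-3)$ of $N(0,I_\nu)$ in total variation (Diaconis and Freedman, 1987). Under the alternative, we may therefore replace the conditional law of $U$ by
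$$
N\Bigl(0,\ \Omega+\mathrm{diag}\bigl(\|\theta\|^2\,\mathbb X\mathbb X^\top/(d\tau'^2),\ 0\bigr)\Bigr).
$$
After whitening by $\Omega$, the perturbation has $\nu$ eigenvalues $\lambda_i=(1+o_P(1))\lambda$, uniformly in $i$, and its other eigenvalues vanish. Under the null, the log-likelihood ratio is
$$
\sum_{i\le\nu}\Bigl\{\frac{\lambda_i\zeta_i^2}{2(1+\lambda_i)}-\frac12\log(1+\lambda_i)\Bigr\}
=\frac12\sum_{i\le\nu}\lambda_i(\zeta_i^2-1)-\frac14\sum_{i\le\nu}\lambda_i^2+o_P(1),
$$
where the $\zeta_i$ are conditionally i.i.d. $N(0,1)$.

**Step 4: Conclusion.** Pass to a subsequence on which both summands of $u^2$ converge, and let $u_\infty$ be the limit of $u$. Since $\frac12\sum_i\lambda_i^2=n\lambda^2+o_P(1)$, the total log-likelihood ratio from Steps 2 and 3 converges under the null to $N(-u_\infty^2/2,u_\infty^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give the claim. ∎

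## C Proof of Main Results

### C.1 Proof of Theorem 2.2

Under the null, $z_0$ and the references are i.i.d. and independent of the three quadratic forms. Each statistic rejects with probability at most $1/(n_\alpha+1)\le\alpha/3$. This proves the level claim.

For the other two claims, consider any sequence of problems satisfying the hypotheses with $C\to\infty$. We show that the power tends to one in the first case and is at most $\alpha+o(1)$ in the second. Both claims then hold for all sufficiently large $C$. We pass to subsequences freely.

**Step 1: A criterion for power.** Write a statistic as $z^\top Qz$, and put $\bar\theta=(\theta,0)$ and
$$
\mu=\bar\theta^\top Q\bar\theta,\qquad a=\|\widetilde\Sigma^{1/2}Q\widetilde\Sigma^{1/2}\|_F,\qquad b=\|\widetilde\Sigma^{1/2}Q\bar\theta\|.
$$
Given $(Q,\theta)$, the difference between its values at $z_0$ and at a reference has mean $\mu$ and variance $4a^2+4b^2$. The number of references is fixed. By Chebyshev's inequality, it suffices that $\mu/(a+b)\to\infty$ in probability. If $Q\succeq0$, then $b^2\le a\mu$, so $\mu/a\to\infty$ suffices.

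Suppose first that $\lfloor n/C\rfloor\le(d\wedge p)/64$. Then $k\ge\lfloor n/C\rfloor\to\infty$. Since $\Lambda$ is nonincreasing on its first branch, $\|\theta\|^2/\Lambda(k)\to\infty$. Steps 2 and 3 treat this case.

**Step 2: The case $\tau_k\ge\sqrt k$.** Here $\Lambda(k)=\tau_k$, and (A.2) gives $\tau_0=O(\tau_k)$. For $T_1$ we have $\mu=\|\theta\|^2\to\infty$ and $b\le\sqrt\kappa\|\theta\|$. By (G4), $a=\|M_{\hat\beta_1}\|_F=O_P(\tau_0)$. The criterion holds.

**Step 3: The case $\tau_k<\sqrt k$.** Here $\Lambda(k)=\tau_k^2/\sqrt k$. Write $M=M_{\beta_k}=M'+M''$, where $M'$ retains the $2k$ eigenvalues of largest modulus. Let the columns of $U$ be the corresponding orthonormal eigenvectors. Then $\|M''\|_F\le\tau_k$ and $\|M''\|\le\tau_k/\sqrt k$.

Let $G$ have rows $g_1,\dots,g_s$, and let $G'$ have the $4k$ columns $g_j$, $s<j\le20k$. Two applications of (G1) give
$$
\|GM''\|=O_P(\tau_k),\qquad \|GM''G'\|=O_P(\sqrt k\,\tau_k).
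$$
The definition of $P$ implies $PGMG'=0$. Equivalently,
$$
(PGM'U)(U^\top G')=-PGM''G' .
$$
The matrix $U^\top G'$ is a $2k\times4k$ standard Gaussian matrix. By (G2), $\|PGM'\|=O_P(\tau_k)$, and so $\|PGM\|=O_P(\tau_k)$.

The projection $P$ has rank at least $s/2$, and $s\le(d\wedge p)/4$. By (G2), with probability tending to one,
$$
\|P\mathbb X\|_F^2\gtrsim sd,\qquad \|P\mathbb V\|_F^2\gtrsim sp .
$$
The least-squares formula, Cauchy–Schwarz and (G3) now give
$$
|\hat\beta_2-\beta_k|\le\frac{\|PGMg_{20k+1}\|}{\|P\mathbb Vv_{20k+1}\|}=O_P(\tau_k/\sqrt p).
$$
Since $\|G\Pi\|=O_P(\sqrt p)$, it follows that $\|PGM_{\hat\beta_2}\|=O_P(\tau_k)$. For $T_2$ we therefore have
$$
a\le\sqrt s\,\|PGM_{\hat\beta_2}\|^2=O_P(\sqrt s\,\tau_k^2).
$$
Also $\mu=\|P\mathbb X\theta\|^2$, so $s\|\theta\|^2=O_P(\mu)$ by (G3). Hence $\mu/a\to\infty$.

**Step 4: The case $\lfloor n/C\rfloor>(d\wedge p)/64$.** Now $n/(d+p)\to\infty$. By (G1), $\widetilde\Sigma/2\preceq\widehat\Sigma\preceq2\widetilde\Sigma$ with probability tending to one. Let $\Theta$ be the upper-left $d\times d$ block of $\widehat\Sigma^{-1}$. On this event,
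$$
\Theta\succeq\Gamma^{-1}/2,\qquad \widehat\Sigma^{-1}\widetilde\Sigma\widehat\Sigma^{-1}\preceq2\widehat\Sigma^{-1}.
$$
For $T_3$ this gives $a\le2\|\Theta\|_F$, while $\mu=\|\Theta\theta\|^2$. By (G3), $\|\theta\|^2\|\Gamma^{-1}\|_F/d=O_P(\mu/a)$. The left side diverges, which completes the proof of the power claim.

**Step 5: Optimality when $Cn\le(d\wedge p)/64$.** Apply Lemma B.2 with $j=\lfloor Cn/4\rfloor$. The resulting subspace is $R$-flat with $R/n\to\infty$, and it has codimension $2j$. In the notation of Proposition B.4, we obtain $\tau\ge\tau_{4j}\ge\tau_{Cn}$ and $\tau'\ge\tau/2$. Therefore
$$
u\le\|\theta\|^2\bigl(\tau_{Cn}^{-1}+4\kappa\sqrt n\,\tau_{Cn}^{-2}\bigr)\le(1+4\kappa)/C\to0 .
$$
Moreover, $n\|\Sigma_{11}\|/\mathrm{tr}\Sigma_{11}\le\kappa^2n/d\to0$. Proposition B.4 bounds the power by $\alpha+o(1)$.

**Step 6: Optimality when $Cn>(d\wedge p)/64$.** After applying Lemma B.1, reveal $z_0$ and the labeled contrasts. The contrasts are ancillary and independent of $z_0$. Let $\theta'$ be an independent copy of $\theta$, and put $t=\|\theta\|^2/d$. The second moment of the likelihood ratio under the null is
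$$
\mathbb E\exp(\theta^\top\Gamma^{-1}\theta')\le\mathbb E\exp(t\,g^\top\Gamma^{-1}g')=\det(I-t^2\Gamma^{-2})^{-1/2},
$$
where $g,g'$ are independent standard Gaussian vectors. The inequality uses $\mathbb Ee^{\langle\omega,w\rangle}\le e^{\|w\|^2/(2d)}$ twice. Since $t\|\Gamma^{-1}\|_F\le1/C$, the second moment tends to one. The total variation distance therefore tends to zero. ∎

### C.2 Proof of Corollary 2.3

Here $A=\rho^2$, $\Gamma=\eta I_d$ and $\tau_0^2=d\eta(2-\eta)$. Every nonzero eigenvalue of $M_\beta$ has multiplicity at least $d$, so $(1-j/d)\tau_0^2\le\tau_j^2\le\tau_0^2$. On both branches of its definition, therefore,
$$
\Lambda(j)\asymp\min\{\sqrt{\eta d},\ \eta d/\sqrt j\}+\eta\sqrt d .
$$
Changing $j$ by a constant factor changes this expression by at most a constant factor.

The test $\Psi_{\rm ad}$ is invariant under both orthogonal groups. The pairs $(O_1,O^\top O_1O)$ fix $\Sigma$ and act transitively on the directions $\omega$. Hence the power does not depend on $\omega$. ∎

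### C.3 Proof of Proposition 2.4

Write $X=\rho OV+\sqrt{1-\rho^2}\,\zeta$ with independent standard Gaussian noise $\zeta$, and similarly for $Y$. Let $P$ project onto the span of the $2n$ labeled covariates. Reveal $OP$, all covariates and all training noises. These determine the data.

Given this information, $O$ and $O(2P-I)$ have the same law. The conditional mean of $O$ is therefore $OP$, and the best predictor is $\rho\,w^\top OPV_*$. Its risk is
$$
1-\rho^2\,\mathbb E\|PO^\top w\|^2\ge1-2n/d .\qquad∎
$$

### C.4 Proof of Theorem 3.1

The matrices $M_{\beta_0}$ and $\Pi$ are orthogonal, and $\Pi$ is $p$-flat. The whole latent space is therefore $R$-flat with $R/n\to\infty$. In particular,
$$
R\|\Sigma_{11}\|^2\le\|\Sigma_{11}\|_F^2\le\|\Sigma_{11}\|\,\mathrm{tr}\Sigma_{11},
$$
so $n\|\Sigma_{11}\|/\mathrm{tr}\Sigma_{11}\to0$. By (A.1), Proposition B.4 applies with $\tau=\tau_0$ and $\tau'=\tau_\circ$. Since $\|\theta\|^2=n\Delta^2/2$, this proves optimality.

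For attainment, put $J=\tau_0^{-2}+2n\sigma^4\tau_\circ^{-4}$, so that $u=\|\theta\|^2\sqrt{J/2}$. By (G4) and Chebyshev's inequality, the estimates $\hat\tau,\hat\tau_\circ,\hat\sigma$ are ratio-consistent, and
$$
\|M_{\hat\beta}\|_F=(1+o_P(1))\tau_0,\qquad \|P_\circ M_{\hat\beta_\circ}\|_F=(1+o_P(1))\tau_\circ .
$$
Let $G$ and $\mathbb X$ have rows $g_i$ and $x_i$ for $2\ell<i\le\nu-\ell$. There are $(2+o(1))n$ such rows, and they are independent of the estimates. Put $E=GP_\circ M_{\hat\beta_\circ}$. By flatness, (B.1) and (G1), in operator norm,
$$
EE^\top=\tau_\circ^2(I+o_P(1)),\qquad \mathbb X\mathbb X^\top=d\sigma^2(I+o_P(1)).
$$
The projection of $\omega$ onto the row space of $\mathbb X$ has squared norm $(2+o_P(1))n/d$. Hence $\|\mathbb X\theta\|^2=(2+o_P(1))n\sigma^2\|\theta\|^2$.

At a reference, $T(z_j)=g_j^\top Qg_j$, where
$$
Q=\hat\tau^{-2}M_{\hat\beta}+\hat\sigma^2\hat\tau_\circ^{-4}E^\top E .
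$$
For each summand, the ratio of the operator norm to the Frobenius norm is $o_P(1)$. The cosine between the summands is at most
$$
\frac{\|M_{\hat\beta}\|\,\mathrm{tr}(E^\top E)}{\|M_{\hat\beta}\|_F\|E^\top E\|_F}=O_P\bigl(\sqrt{n/R}\bigr)
$$
in absolute value. Thus $\|Q\|_F^2=(1+o_P(1))J$ and $\|Q\|=o_P(\sqrt J)$. By Lyapunov's theorem, $(g_j^\top Qg_j-\mathrm{tr}Q)/\sqrt{2J}$ is conditionally asymptotically standard normal.

The value $T(z_0)$ equals $g_0^\top Qg_0$ plus a constant term and a term linear in $g_0$. The constant term is
$$
\hat\tau^{-2}\|\theta\|^2+\hat\sigma^2\hat\tau_\circ^{-4}\|\mathbb X\theta\|^2=(1+o_P(1))\|\theta\|^2J .
$$
By (B.2), the conditional standard deviation of the linear term is at most
$$
2\hat\tau^{-2}\|F^\top\theta\|+2\hat\sigma^2\hat\tau_\circ^{-4}\|E\|\,\|\mathbb X\theta\|
=O_P\bigl(\sqrt J\,\sigma\|\theta\|/\tau_\circ\bigr)=o_P(\sqrt J).
$$
The standardized value of $T(z_0)$ is therefore asymptotically $N(u,1)$. The $\ell\to\infty$ references are conditionally i.i.d., so their standardized critical value converges in probability to $\Phi^{-1}(1-\alpha)$. ∎

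### C.5 Proof of Theorem 4.2

**Step 1: The residual variance.** The unlabeled blocks are independent of the labeled data. Subtracting the block averages leaves the covariance of the centered covariate kernel with $\bar K_{12}$ unchanged, and multiplies its standard deviation by $1+n/m=1/r$. Hence $s_h^2=(1-r^2A^2)\,\mathbb E\bar K_{12}^2$.

**Step 2: The estimated slope.** Write $\langle f,f'\rangle_n$ for the average of $f_{ij}f'_{ij}$ over $i<j$. For $f,f'\in\{h,L\}$, its variance is at most a constant times
$$
n^{-1}\,\mathbb E[f_{12}f'_{12}f_{13}f'_{13}]+n^{-2}\,\mathbb E[f_{12}^2f_{12}'^2].
$$
This is $o(s_f^2s_{f'}^2)$, by Cauchy–Schwarz and Assumption 4.1(a).

We have $K=h+\beta L+e$, where
$$
e_{ij}=\langle D_i-\delta,\delta\rangle+\langle D_j-\delta,\delta\rangle+\|\delta\|^2 .
$$
Part (c) gives $\mathbb Ee_{12}^2=o(s_h^2)$ and $\sum_{i<j}e_{ij}=\binom n2\|\delta\|^2+o_P(ns_h)$. Since $\mathbb E[h_{12}L_{12}]=0$, the fitted slope satisfies
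$$
\hat\beta-\beta=\frac{\langle h+e,L\rangle_n}{\langle L,L\rangle_n}=o_P(s_h/s_L).
$$
The kernel $L$ is degenerate, so $\sum_{i<j}L_{ij}=O_P(ns_L)$. Therefore
$$
\langle\hat h,\hat h\rangle_n=(1+o_P(1))s_h^2,\qquad 
\sum_{i<j}\hat h_{ij}=\sum_{i<j}h_{ij}+\binom n2\|\delta\|^2+o_P(ns_h).
$$

**Step 3: Asymptotic normality.** A standardized degenerate U-statistic of order two, based on $n\to\infty$ i.i.d. observations, converges to $N(0,1)$ if its fourth moment converges to 3 (de Jong, 1987, Theorem 2.1).

In the expansion of $\mathbb E(\sum_{i<j}h_{ij})^4$, a term vanishes unless every index occurs at least twice. Pairs of disjoint double edges contribute $(3+o(1))\binom n2^2s_h^4$. Cauchy–Schwarz gives $|\mathbb E[h_{12}^2h_{13}h_{23}]|\le\mathbb E[h_{12}^2h_{13}^2]$. The remaining terms therefore contribute at most a constant times
$$
n^2\,\mathbb Eh_{12}^4+n^3\,\mathbb E[h_{12}^2h_{13}^2]+n^4\,\mathbb E[h_{12}h_{23}h_{34}h_{41}]=o(n^4s_h^4).
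$$
Together with Steps 1 and 2, this proves the power formula.

**Step 4: The Gaussian model.** Here $(D_i-\delta,Z_i)\sim N(0,2\widetilde\Sigma)$, so $s_h=2\tau_0$. Part (a) follows from the moment bound in (G4). Part (b) follows from $\mathrm{tr}(M_{\beta_0}^4)\le\|M_{\beta_0}\|^2\tau_0^2$ and (A.2). Part (c) follows from $n\Delta^2=O(\tau_0)$ and $\mathrm{Var}\langle D_1,\delta\rangle\le2\kappa\Delta^2$.

The shift in the power formula is thus $n\Delta^2/\sqrt{8\tau_0^2}$, in every direction. Since $\tau_\circ\ge\tau_0/2$, $\sigma^2\le\kappa$ and $\tau_0^2/n\to\infty$, this equals $u+o(1)$. ∎
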